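\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[text={16cm,23cm},centering,a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mfe}{\widetilde{\theta}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Common Noise by Markov Chains: How Many Regimes a Mean-Field Hedging Equilibrium Can Require}
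\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
Becherer and Hesse construct the mean-field equilibrium of competitive exponential hedging from a reaction-diffusion system with one equation for each of the $n$ regimes of a Markov chain. They assume that the claim, net of its weighted population mean, is a function of the terminal regime and asset price. We determine the cost of dropping this assumption. Consider a Black-Scholes market with zero market price of risk, claims bounded by one, a fixed competition weight $\rho\notin\{0,1\}$, and risk aversion $\alpha\ge1$. For small $\eps$ and $n$ at least a fixed power of $\alpha/\eps$, the worst-case number of regimes needed to approximate the equilibrium strategy within $\eps$ in $L^2$ is $n^{\Theta(\alpha/\eps^2)}$. The upper bound is attained by $N$-player Nash equilibria, whose worst-case distance from the mean-field equilibrium has the exact order $\min\{1,\sqrt{\alpha/N}\}$. For $\rho\in(0,1)$, with $\alpha$ part of the input, approximating the mean equilibrium position is NP-hard even for stop-loss claims.

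\section{Introduction}

We study how far the characterization of mean-field equilibria by finite systems of partial differential equations (PDEs) in Becherer and Hesse \cite{BH} can be extended. Their agents hedge a claim $B$ with exponential utility and compare their performance, with weight $\rho$, to the population average. The mean-field equilibrium (MFE) is obtained by a projection from the optimal hedge of a single agent for the claim $B-\rho\bar B$, where $\bar B$ is the mean of $B$ given the common noise. No fixed point has to be found, and the interaction need not be weak. Suppose that the jump noise is a Markov chain with $n$ states and that $B-\rho\bar B$ is a function of the terminal state and asset price. Then the hedge is given by $n$ reaction-diffusion equations \cite[Sect.~6]{BH}.

The last assumption can fail as soon as common events influence individual transitions, because $\bar B$ then depends on the path of the common noise. A natural remedy is to add regimes which remember enough of that path. We ask how many are needed.

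Our contributions, for the models of Section~\ref{sec:prelim} and fixed $\rho\notin\{0,1\}$, are the following.
(i) For risk aversion $\alpha\ge1$, small $\eps$ and $n\ge(\alpha/\eps)^C$, we construct models in which accuracy $\eps$ requires $n^{c\alpha/\eps^2}$ regimes, even if the projection step is free of charge (Theorem~\ref{thm:main}).
(ii) We show that $n^{C\alpha/\eps^2}$ regimes always suffice, whatever the transition rates.
(iii) We identify $\min\{1,\sqrt{\alpha/N}\}$ as the worst-case distance between the $N$-player equilibrium and the MFE (Theorem~\ref{thm:N}).
(iv) For $\rho\in(0,1)$, with $\alpha$ part of the input, we prove that approximating the mean position is NP-hard (Theorem~\ref{thm:NP}).
By (i)--(iii), in the worst case and up to a constant in the exponent, the smallest system of this kind is that of a game with about $\alpha/\eps^2$ players.

As for methods, the main work lies in the factor $\alpha$. The upper bound rests on a stability estimate for backward stochastic differential equations with jumps (JBSDEs), Proposition~\ref{prop:stab}. It says that a conditionally sub-Gaussian perturbation of size $s\le\alpha^{-1/2}$ moves the optimal hedge by $O(\sqrt\alpha\,s)$. The usual Lipschitz estimates have constants that grow at least exponentially in $\alpha$. For the lower bound we build a claim which realizes the amplification by $\sqrt\alpha$ when $s$ is at most of order $1/\alpha$. We combine it with a population that stores many common signals, each of which can be read only on a future event of probability about $2^{-\alpha s}$. An agent with risk aversion $\alpha$ still hedges against such events.

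Portfolio games with relative performance concerns were developed in \cite{ET,LZ}. Convergence of finite-player equilibria in Brownian models is proved in \cite{FSZ,TZ}, and the linear reduction of the $N$-player game that we use appears in \cite{BG}. Becherer, Hesse and Tangpi \cite{BHT} obtain, on a Brownian filtration, a superhedging game as $\alpha\to\infty$, and show that its equilibrium is locally $\frac12$-H\"older in the claim. We know of no earlier rate that is sharp jointly in $N$ and $\alpha$, and of no lower bound on the size of the PDE system. The hardness results for mean-field games in \cite{YGH} encode fixed point problems, whereas the game here reduces to a concave maximization.

Several ideas come from complexity theory. Closest to our lower bound is that of Gopalan et al.\ \cite{GMRSW}: estimating an expectation over $n$ points within $\eps$ can take order $\eps^{-2}\log n$ bits of one-way communication. That result concerns linear functionals and has no counterpart of the factor $\alpha$. We use the index problem \cite{KNR}, encoding by majorities as in \cite{JKS}, and Newman's sampling argument \cite{New}. Letting a small random automaton check a long guess underlies Condon's hardness result for the max word problem \cite{Con}.

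Section~\ref{sec:prelim} sets up the models and recalls what we need from \cite{BH}. Section~\ref{sec:main} states the main theorems. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:NP} treats NP-hardness. Two elementary lemmas are in the appendix.

\section{Preliminaries}\label{sec:prelim}

This section describes the models and states the known results used in the sequel.

\subsection{Markov chain models with common noise}

The horizon is $1$, $W$ is a one-dimensional Brownian motion, and the asset price is $S_t=\exp(W_t-t/2)$. Thus the market price of risk is zero, as in the numerical examples of \cite{BH}. A strategy is a predictable process $\theta$ whose gains $\int\theta\,\dd W$ form a BMO martingale. We write $\|\theta\|^2=\E\int_0^1\theta_t^2\,\dd t$, and $\langle\cdot,\cdot\rangle$ for the associated inner product.

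\begin{definition}\label{def:model}
A \emph{model of size $n$} consists of the following.
\begin{enumerate}
\item A Markov chain $L$, independent of $W$, on a set $K$ with $|K|\le n$, with deterministic initial state and constant rates $q^{ij}$.
\item A map $\gamma$ on $K$ such that, for $a\ne\gamma(i)$, the sum $\sum_{j:\gamma(j)=a}q^{ij}$ depends on $i$ only through $\gamma(i)$. We call $L^0=\gamma(L)$ the \emph{common chain}.
\item A claim $B=b^{L_1}(S_1)$ with continuous functions $b^i:(0,\infty)\to[-1,1]$.
\end{enumerate}
\end{definition}

Let $\mathbb F$ and $\mathbb F^0$ be the usual filtrations of $(W,L)$ and $(W,L^0)$, and put $\bar B=\E[B|\F_1^0]$. By item~2, $L^0$ is Markov with respect to $\mathbb F$, so $\F_t$ and $\F^0_1$ are conditionally independent given $\F^0_t$. The jump measure $\mu$ of $L$ has a compensator $\nu$ with bounded intensity, and $W$ and $\mu-\nu$ represent all martingales. Hence the standing assumptions of \cite{BH} hold.

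\subsection{The equilibrium and its characterization by PDEs}

Let $\alpha>0$ and $\rho\ne1$ be constants. Initial capital does not affect strategies and is set to zero. A strategy $\mfe$ is an MFE if it maximizes
\[
\theta\mapsto\E\Big[-\exp\Big(-\alpha\Big(\int_0^1\theta\,\dd W-B-\rho F\Big)\Big)\Big],
\qquad\text{where }F=\E\Big[\int_0^1\mfe\,\dd W-B\,\Big|\,\F_1^0\Big].
\]
Put $\psi(u)=(e^{\alpha u}-1)/\alpha$ and $g(u)=\psi(u)-u\ge0$. We use three known facts.

First, for bounded $\F_1$-measurable $\xi$, the JBSDE
\begin{equation}\label{eq:bsde}
\dd Y_t=Z_t\,\dd W_t+\int U_t(e)\,\mu(\dd t,\dd e)-\int\psi(U_t(e))\,\nu(\dd t,\dd e),\qquad Y_1=\xi,
\end{equation}
has a unique solution $(Y^\xi,Z^\xi,U^\xi)$ with $Y^\xi,U^\xi$ bounded and $\|Z^\xi\|<\infty$. The process $Z^\xi$ is the unique optimal strategy of a single agent with liability $\xi$, and
\begin{equation}\label{eq:value}
Y^\xi_t=\essinf_\theta\frac1\alpha\log\E\Big[\exp\Big(\alpha\Big(\xi-\int_t^1\theta\,\dd W\Big)\Big)\Big|\F_t\Big];
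\end{equation}
see \cite{Bec} and \cite[Prop.~3.11, Lem.~A.1]{BH}.

Second, let $\Pi$ be the orthogonal projection onto the $\mathbb F^0$-predictable processes. By \cite[Thm.~3.8]{BH}, the MFE exists, is unique, and equals
\begin{equation}\label{eq:mfe}
\mfe=\theta^B+\frac{\rho}{1-\rho}\Pi(\theta^B),\qquad\theta^B=Z^{B-\rho\bar B}.
\end{equation}

Third, if $\xi=h^{L_1}(S_1)$ with bounded continuous $h^i$, then $Z^\xi_t=S_t\,\partial_sv^{L_{t-}}(t,S_t)$ for the bounded classical solution of
\begin{equation}\label{eq:pde}
\partial_tv^i+\tfrac12s^2\partial_{ss}v^i+\sum_{j\ne i}q^{ij}\psi(v^j-v^i)=0,\qquad v^i(1,\cdot)=h^i,\qquad i\in K;
\end{equation}
see \cite{BS} and \cite[Sect.~6.1]{BH}. The latter assumes that $B-\rho\bar B$ has this form.

\begin{example}
Let an individual loss occur with intensity $\lambda$ before a common shock and with intensity $\lambda'\ne\lambda$ after it. This is a model of size $4$. For $B=\one_{\{\text{loss by time }1\}}(1-S_1)^+$ we get $\bar B=(1-e^{-\lambda\tau-\lambda'(1-\tau)})(1-S_1)^+$, where $\tau$ is the time of the shock, capped at $1$. So for $\rho\ne0$ the assumption already fails here.
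\end{example}

\section{Approximation by finitely many regimes}\label{sec:main}

This section formalizes the addition of regimes and states the main theorems.

\begin{definition}\label{def:ext}
An \emph{extension with $R$ regimes} is a c\`adl\`ag Markov process $M$ with at most $R$ states, independent of $W$, such that $L_t$ is a function of $M_t$ and $L$ is Markov, with its original rates, in the filtration of $M$. It may be time-inhomogeneous and live on a larger probability space. A \emph{regime strategy} for $M$ is a process
\begin{equation}\label{eq:regime}
\theta_t=z(t,S_t,M_{t-})+\theta^0_t,
\end{equation}
where $z$ is measurable, $\theta^0$ is $\mathbb F^0$-predictable, and both terms have finite norm.
\end{definition}

The condition on $L$ says that $M$ does not anticipate the noise. If one solves \eqref{eq:pde} for the chain $M$, with any terminal data, and inserts the resulting hedge for $\theta^B$ in \eqref{eq:mfe}, one obtains a regime strategy. The number of equations is then the number of regimes.

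Let $R_\rho(n,\alpha,\eps)$ be the least $R$ such that every model of size $n$ has an extension with $R$ regimes and a regime strategy $\theta$ with $\|\theta-\mfe\|\le\eps$.

\begin{theorem}\label{thm:main}
Let $\rho\notin\{0,1\}$. There are $c,C,\eps_0>0$, depending only on $\rho$, such that for all $\alpha\ge1$, $0<\eps\le\eps_0$ and $n\ge(\alpha/\eps)^C$,
\[
n^{c\alpha/\eps^2}\le R_\rho(n,\alpha,\eps)\le n^{C\alpha/\eps^2}.
\]
\end{theorem}

The upper bound comes from the finite game. Given the path of $L^0$, let $L^1=L,L^2,\dots,L^N$ move independently as follows. Between common jumps, each moves within its fibre of $\gamma$ with rates $q^{ij}$. When $L^0$ jumps to $a$, each moves from its state $i$ to $j\in\gamma^{-1}(a)$ with probability proportional to $q^{ij}$. Then $M=(L^1,\dots,L^N)$ is a time-homogeneous extension with $n^N$ regimes. Put $B^i=b^{L^i_1}(S_1)$ and $\rho_N=\rho/(N-1)$. Player $i$ chooses a strategy $\theta^i$ in the filtration of $(W,M)$ to maximize the expected exponential utility, with risk aversion $\alpha$, of
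\[
\int_0^1\theta^i\,\dd W-B^i-\rho_N\sum_{j\ne i}\Big(\int_0^1\theta^j\,\dd W-B^j\Big).
\]

\begin{theorem}\label{thm:N}
Let $\rho\notin\{0,1\}$, $\alpha\ge1$ and $N\ge2+2|\rho|$. In every model the $N$-player game has a unique open-loop Nash equilibrium $(\theta^{N,i})_{i\le N}$. With $c,C>0$ depending only on $\rho$, and the supremum taken over models of all sizes,
\[
c\min\{1,\sqrt{\alpha/N}\}\le\sup\|\theta^{N,1}-\mfe\|\le C\min\{1,\sqrt{\alpha/N}\}.
\]
\end{theorem}

\begin{remark}
1. Fix $\eps=\eps_0$ and let $\alpha$ be a small power of $n$, or fix $\alpha=1$ and let $1/\eps$ be a small power of $n$. In both cases $\exp(n^{c'})$ regimes are needed for large $n$, with some $c'>0$.

2. The lower bounds are worst-case statements about strategies, not about losses in utility. They hold a fortiori for classes of models that allow other market coefficients. We prove the upper bounds only for the market of Section~\ref{sec:prelim}, and we do not match $c$ and $C$.
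\end{remark}

\begin{remark}
The growth needs both competition and risk aversion. For $\rho=0$, the $n$ equations \eqref{eq:pde} are exact. For the limiting quadratic hedging game as $\alpha\to0$, the MFE is $(I+\frac\rho{1-\rho}\Pi)\zeta^{B-\rho\bar B}$, where $\zeta^\xi$ is the Brownian integrand in the martingale representation of $\xi$ \cite[Sect.~7]{BH}. Now $\zeta^{\bar B}=\Pi\zeta^B$, since both sides are $\mathbb F^0$-predictable and have inner product $\E[B\int_0^1\theta^0\dd W]$ with every $\mathbb F^0$-predictable $\theta^0$. As $(I+\frac\rho{1-\rho}\Pi)(I-\rho\Pi)=I$, that MFE is $\zeta^B$ for every $\rho\neq1$, and $n$ linear equations give it exactly.
\end{remark}

\section{Stability of hedges and the upper bound}\label{sec:upper}

In the finite game, $\bar B$ is replaced by an empirical mean. The difference is not small in $L^\infty$, but it is sub-Gaussian given all the information of the agent. Proposition~\ref{prop:stab} exploits this, and Proposition~\ref{prop:upper} applies it to the game.

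\begin{proposition}\label{prop:stab}
Let $M$ be a time-homogeneous extension and $\mathbb G$ the usual filtration of $(W,M)$. Let $\xi\in L^\infty(\F_1)$, $\Delta\in L^\infty(\G_1)$ and $s>0$ satisfy $\E[e^{\lambda\Delta}|\F_1]\le e^{\lambda^2s^2/2}$ for all $\lambda\in\R$. Then the solutions of \eqref{eq:bsde} in $\mathbb G$ satisfy
\[
\|Z^{\xi+\Delta}-Z^\xi\|^2\le8s^2+4\alpha^2s^4+208\,\alpha\|\xi\|_\infty s^2.
\]
\end{proposition}

\begin{proof}
Here $\mu,\nu$ refer to $M$. The jumps of $L$ have the same compensator in both filtrations. So the solution $(Y,Z,U)$ for $\xi$ in $\mathbb F$ is also the solution in $\mathbb G$, with $U=0$ at jumps of $M$ that leave $L$ unchanged. Write $(Y+\delta Y,Z+\delta Z,U+w)$ for the solution for $\xi+\Delta$, and put $r=e^{\alpha U}$. Since $\psi(U+w)-\psi(U)=r\psi(w)$,
\begin{equation}\label{eq:diff}
\dd\,\delta Y=\delta Z\,\dd W+\int w\,\dd\mu-\int r\psi(w)\,\dd\nu.
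\end{equation}
Set
\[
\lambda=\max\{2\alpha,1/s\},\qquad x_t=\delta Y_t-\lambda s^2/2,\qquad d=s+\lambda s^2/2,
\]
and let $f_1(x)=(x^-)^2$ and $f_2(x)=e^{\lambda x}/\lambda^2$. We will use that $(e^{\beta w}-1)/\beta$ is nondecreasing in $\beta>0$.

\emph{Step 1: conditional moments.}
Let $\QQ$ have as density process the stochastic exponential of $(r-1)*(\mu-\nu)$. This is a positive $\mathbb G$-martingale, because $U$ and the intensities are bounded. Under $\QQ$, $W$ is a Brownian motion and $\mu$ has compensator $r\nu$. By \eqref{eq:diff} and $w\le\psi(w)\le(e^{\lambda w}-1)/\lambda$, the process $\delta Y$ is a $\QQ$-supermartingale and $e^{\lambda\delta Y}$ is a $\QQ$-submartingale.

Let $\tau\le1$ be an $\mathbb F$-stopping time. The density process is $\mathbb F$-adapted. Hence bounded $\G_\tau$-measurable variables have the same conditional expectation given $\F_\tau$ under $\PP$ and $\QQ$. In particular the hypothesis on $\Delta$, and its consequence $\E[\Delta^2|\F_1]\le s^2$, hold under $\QQ$. We obtain
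\[
\E[(\delta Y_\tau^-)^2|\F_\tau]\le\E^\QQ[\Delta^2|\F_\tau]\le s^2,\qquad
\E[e^{\lambda\delta Y_\tau}|\F_\tau]\le\E^\QQ[e^{\lambda\Delta}|\F_\tau]\le e^{\lambda^2s^2/2},
\]
and therefore
\begin{equation}\label{eq:mom}
\E[f_1(x_\tau)|\F_\tau]\le d^2,\qquad\E[x_\tau^-|\F_\tau]\le d,\qquad\E[f_2(x_\tau)|\F_\tau]\le\lambda^{-2}\le s^2.
\end{equation}

Let $\mathcal A=\E\int g(U)\,\dd\nu=Y_0-\E\xi\le2\|\xi\|_\infty$. If $H\ge0$ is continuous and $\E[H(x_\tau)|\F_\tau]\le h$ for all such $\tau$, then
\begin{equation}\label{eq:proj}
\E\int H(x_{t-})g(U)\,\dd\nu\le h\mathcal A,\qquad\E\int H(x_{t-}+w)g(U)\,\dd\nu\le h\mathcal A.
\end{equation}
For the first bound, condition on $\F_t$, noting that $g(U)*\nu$ has an $\mathbb F$-adapted Lebesgue density. The second expectation equals $\E\sum_\tau H(x_\tau)g(Y_\tau-Y_{\tau-})$, summed over the jump times of $L$, and we condition each term on $\F_\tau$.

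\emph{Step 2: pointwise bounds.}
Put $\Gamma_i=f_i(x+w)-f_i(x)-rf_i'(x)\psi(w)$ for $i=1,2$. We claim
\begin{equation}\label{eq:point}
\Gamma_i\ge-8\alpha g(U)\big(f_i(x)+f_i(x+w)\big),\qquad\Gamma_1\ge-2x^-g(U).
\end{equation}
The second bound follows from the convexity of $f_1$ and $r\psi(w)=w+g(U+w)-g(U)\ge w-g(U)$.

For the first, let $a=f_i(x)^{1/2}$ and $a'=f_i(x+w)^{1/2}$. Then $f_i'(x)\psi(w)\le2a(a'-a)$. For $i=1$ this holds because $\psi(w)\ge w\ge a-a'$ when $a>0$. For $i=2$ it holds because $\psi(w)\le2(e^{\lambda w/2}-1)/\lambda$. Thus
\[
\Gamma_i\ge(a'-a)^2-2(r-1)a(a'-a)\ge-2\min\{(r-1)^2,|r-1|\}\,(a^2+a'^2).
\]
The claim follows from
\[
\alpha g(U)=r-1-\log r\ge\frac{(r-1)^2}{2\max\{r,1\}}\ge\tfrac14\min\{(r-1)^2,|r-1|\}.
\]

\emph{Step 3: It\^o's formula.}
The function $f=f_1+f_2\ge0$ has a locally Lipschitz derivative, and $f''\ge1$ a.e. So \eqref{eq:diff} gives
\[
\tfrac12\|\delta Z\|^2\le\E f(x_1)-\E\int(\Gamma_1+\Gamma_2)\,\dd\nu,
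\]
with $\Gamma_i$ evaluated at $x=x_{t-}$. By \eqref{eq:mom}, $\E f(x_1)\le d^2+s^2\le4s^2+2\alpha^2s^4$. By \eqref{eq:mom}--\eqref{eq:point}, $\Gamma_2$ contributes at most $16\alpha s^2\mathcal A$, and $\Gamma_1$ at most $\min\{16\alpha d^2,2d\}\mathcal A$. If $2\alpha s\le1$, then $d=3s/2$. Otherwise $d\le3\alpha s^2$. In both cases the minimum is at most $36\alpha s^2$. Adding the terms proves the proposition.
\end{proof}

\begin{proposition}\label{prop:upper}
Under the assumptions of Theorem~\ref{thm:N}, the Nash equilibrium exists and is unique, $\theta^{N,1}$ is a regime strategy for $(L^1,\dots,L^N)$, and $\|\theta^{N,1}-\mfe\|\le C\min\{1,\sqrt{\alpha/N}\}$.
\end{proposition}

\begin{proof}
Let $\xi^i=B^i-\rho_N\sum_{j\ne i}B^j$ and $z^i=Z^{\xi^i}$. By \eqref{eq:pde} for the chain $M=(L^1,\dots,L^N)$, each $z^i_t$ is a function of $(t,S_t,M_{t-})$. Strategies form a vector space, so $\theta^i$ is a best response if and only if $\theta^i-\rho_N\sum_{j\ne i}\theta^j=z^i$. As $|\rho_N|\le1/2$ and $\rho\ne1$, this linear system has the unique solution
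\begin{equation}\label{eq:nash}
\theta^{N,i}=\frac1{1+\rho_N}\Big(z^i+\frac{\rho_N}{1-\rho}\sum_{j=1}^Nz^j\Big).
\end{equation}

Let $\theta^{B,i}$ be the strategy $\theta^B$ formed from $(W,L^i)$. By Lemma~\ref{lem:crude}, $\|z^i\|$ and $\|\theta^{B,i}\|$ are bounded in terms of $\rho$. This settles the case $N<\alpha$, so let $N\ge\alpha$. By Hoeffding's lemma, $\Delta=-\rho_N\sum_{j\ne i}(B^j-\bar B)$ satisfies the hypothesis of Proposition~\ref{prop:stab} for the chain $L^i$, with $s^2=\rho^2/(N-1)$. Hence $\|z^i-\theta^{B,i}\|\le C\sqrt{\alpha/N}$.

For a.e.\ $t$, the variables $\theta^{B,i}_t$ are i.i.d.\ given $\F^0_1$, with mean $\E[\theta^B_t|\F^0_t]=\Pi(\theta^B)_t$. So $\|N^{-1}\sum_i\theta^{B,i}-\Pi(\theta^B)\|\le C/\sqrt N$. Finally, by \eqref{eq:nash}, $\theta^{N,1}$ is within $C/N$ of $z^1+\frac\rho{1-\rho}N^{-1}\sum_jz^j$. Comparing with \eqref{eq:mfe} completes the proof.
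\end{proof}

\section{The lower bound and proofs of the main theorems}\label{sec:lower}

We construct a model in which the common noise shows a long string of signs and later selects one of them at random. The selected sign changes $\rho\bar B$ by a small amount $s$ on a rare event. Section~\ref{sec:amp} provides an equation in which this changes the hedge by order $Js$, for an amplification factor $J$. Section~\ref{sec:model} builds the model around that equation. Section~\ref{sec:info} shows that an extension must remember a fixed fraction of the string, and concludes.

It is convenient to allow claims bounded by $26$ and any $\alpha\ge1/26$. We rescale at the end.

\subsection{An equation that amplifies small perturbations}\label{sec:amp}

Let $J\ge2$ be even. For integers $-J/2<j\le J/2$, put
\[
x_j=2\pi j/J,\qquad u_j(t,x)=e^{(t-1)/2}\cos(x-x_j),
\]
so that $u_j(t,W_t)$ is a martingale. Let $0<\bar\phi\le J^{-2}$, and let $\phi:[0,1]\to[0,\bar\phi]$ be smooth and nonincreasing with $\phi(3/4)\ge\bar\phi/2$. Define
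\[
G^\pm(t,x)=\frac1J\sum_j\exp\Big(\alpha u_j(t,x)+\alpha\phi(t)\one_{\{(-1)^j=\pm1\}}\Big),
\]
and let $v^\pm$ solve
\begin{equation}\label{eq:amp}
\partial_tv+\tfrac12\partial_{xx}v+\frac{G^\pm e^{-\alpha v}-1}{\alpha}-9=0,\qquad v(1,\cdot)=-2.
\end{equation}
This is a semilinear heat equation on the circle with smooth data. Large positive and negative constants are super- and subsolutions, so it has a unique bounded classical solution, and $\partial_xv^\pm$ is bounded. For large $\alpha$, it is a penalized stopping problem with $J$ possible rewards, of which the $j$th is best near $x_j$.

\begin{lemma}\label{lem:amp}
There are absolute constants $\alpha_1\ge1$ and $c_1>0$ such that, if $\alpha\ge1/26$ and either $J=2$ or $\alpha\ge\alpha_1J^2$, then
\[
\int_{-\pi}^\pi|\partial_x(v^+-v^-)(t,x)|^2\,\dd x\ge c_1J^2\bar\phi^2\qquad\text{for all }t\le1/2.
\]
\end{lemma}

\begin{proof}
Let $\delta=v^+-v^-$. The functions $G^\pm$ are even in $x$, and a shift by $2\pi/J$ interchanges them. So $\delta$ is even and $\delta(t,x+2\pi/J)=-\delta(t,x)$. It suffices to prove $\delta(t,0)\ge c\bar\phi$ for an absolute $c>0$. Indeed, $\delta(t,\cdot)$ then has variation at least $2Jc\bar\phi$ over $[-\pi,\pi]$, and the Cauchy-Schwarz inequality applies.

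Let $\kappa$ be the logarithmic mean of $\kappa^\pm=G^\pm e^{-\alpha v^\pm}$, and let $\Phi=\alpha^{-1}\log(G^+/G^-)$. Then $|\Phi|\le\bar\phi$ and $\partial_t\delta+\frac12\partial_{xx}\delta+\kappa(\Phi-\delta)=0$. By the Feynman-Kac formula,
\begin{equation}\label{eq:FK}
\delta(t,0)=\E\big[\Phi(\tau,W'_\tau)\one_{\{\tau<1\}}\big],
\end{equation}
where $W'$ is a Brownian motion started from $0$ at time $t$ and killed at rate $\kappa$, and $\tau$ is the killing time. Let $\Sigma_0$ and $\Sigma_1$ be the sums of $e^{\alpha u_j}$ over even and odd $j$. Then
\begin{equation}\label{eq:Phi}
\Phi=\int_0^{\phi(t)}\Big(\frac{\Sigma_0e^{\alpha z}}{\Sigma_0e^{\alpha z}+\Sigma_1}-\frac{\Sigma_1e^{\alpha z}}{\Sigma_0+\Sigma_1e^{\alpha z}}\Big)\dd z.
\end{equation}

\emph{Case 1: $\alpha\ge\alpha_1J^2$.}
Choose $\alpha_1\ge1$ so large that
\[
2\sum_{j\ge1}e^{-\alpha_1j^2}\le\frac14,\qquad\frac1{\cosh(\sqrt{\alpha_1}/4)}+e^{-\alpha_1/8}\le\frac1{10}.
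\]
Let $I=[-\frac1{4J},\frac1{4J}]$ and $\beta(x)=8\operatorname{dist}(x,I)^2$. For $j\ne0$, the number $y=2|\sin(x_j/2)|$ lies in $[4|j|/J,2]$. In particular $|x|\le y/16+\operatorname{dist}(x,I)$, so
\[
\cos(x-x_j)-\cos x=-\frac{y^2}2\cos x+\sin x\sin x_j\le-\frac{y^2}2+2|x|y\le-\frac{y^2}4+\beta(x).
\]
Since $\frac12\le e^{(t-1)/2}\le1$ and $\bar\phi\le J^{-2}$, it follows that
\begin{equation}\label{eq:gap}
u_j+\bar\phi\le u_0+\beta-j^2/J^2\qquad(j\ne0).
\end{equation}
On $I$ this gives $\Sigma_1e^{\alpha\bar\phi}\le\Sigma_0/4$. By \eqref{eq:Phi}, $\Phi\ge\phi/2\ge\bar\phi/4$ on $[0,3/4]\times I$.

Next we bound $\kappa$ from below. With $\phi^+=\phi$ and $\phi^-=0$, put
\[
\bar v^\pm=u_0+\phi^\pm+\beta+\frac1\alpha\log\frac2{J\alpha}.
\]
By \eqref{eq:gap}, $G^\pm e^{-\alpha\bar v^\pm}\le\alpha$ on $[0,1]\times\R$. Also $\partial_t\bar v^\pm+\frac12\partial_{xx}\bar v^\pm\le8$ a.e., and $\bar v^\pm(1,\cdot)\ge-1-2\alpha^{-1}\log\alpha\ge-2$. So $\bar v^\pm$ is a supersolution of \eqref{eq:amp}. It is bounded below and its $x$-derivative is Lipschitz, so comparison gives $v^\pm\le\bar v^\pm$. Keeping only the term $j=0$ of $G^\pm$, we find $\kappa^\pm\ge\alpha/2$ on $I$, and hence $\kappa\ge\alpha/2$ there.

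Thus $W'$ survives until it leaves $I$, or until time $t+1/4$, with probability at most
\[
\frac1{\cosh(\sqrt\alpha/(4J))}+e^{-\alpha/8}\le\frac1{10}.
\]
By \eqref{eq:FK}, $\delta(t,0)\ge\frac9{10}\cdot\frac{\bar\phi}4-\frac{\bar\phi}{10}=\frac{\bar\phi}8$.

\emph{Case 2: $J=2$ and $1/26\le\alpha\le4\alpha_1$.}
By comparison with constants, $v^\pm$ is bounded by an absolute constant. So $\kappa$ lies between two positive absolute constants. The integrand in \eqref{eq:Phi} equals
\[
\frac{(\Sigma_0^2-\Sigma_1^2)e^{\alpha z}}{(\Sigma_0e^{\alpha z}+\Sigma_1)(\Sigma_0+\Sigma_1e^{\alpha z})},\qquad\text{where }\Sigma_0=1/\Sigma_1=e^{\alpha u_0}.
\]
Hence $\Phi\ge0$ for $|x|\le\pi/2$, and $\Phi\ge c'\bar\phi$ on $[0,3/4]\times[-\pi/4,\pi/4]$ with an absolute $c'>0$. By its symmetries, $\delta$ vanishes at $\pm\pi/2$. So \eqref{eq:FK} remains true when restricted to paths killed before they reach $\pm\pi/2$. Among these, the paths killed in the above rectangle have probability bounded below by an absolute constant. This proves the claim.
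\end{proof}

\subsection{Construction of the model}\label{sec:model}

Let $J$ be as in Lemma~\ref{lem:amp}, let $\ell\ge1$, let $k$ be odd, and let $\eta\in(0,1)$. Put
\[
\mu_k=2^{1-k}\binom{k-1}{(k-1)/2},\qquad s=\frac{|\rho|\mu_k}3,\qquad m=\max\{1,\lfloor\alpha s\rfloor\},\qquad D=\ell km,
\]
and assume $s\le J^{-2}$. Further put $h=1/(1+\alpha)$, $\Lambda=9\alpha/(1-e^{-\alpha h})$ and $a_*=\lceil15/h\rceil$. Since $\alpha h<1$, we have $\Lambda h\le9/(1-e^{-1})<15$. So $\Lambda\le a_*$, and $a_*h\le16$.

A \emph{signed character} on $\{\pm1\}^m$ is a function $y\mapsto\pm\prod_{p\in P}y_p$ with $P\subseteq\{1,\dots,m\}$. Lemma~\ref{lem:code} provides a list of $\lceil8km/\eta^2\rceil$ tuples $\chi=(\chi_1,\dots,\chi_k)$ of signed characters such that, for all $i$ and all $y,y^1,\dots,y^k\in\{\pm1\}^m$,
\begin{equation}\label{eq:code}
\Big|\operatorname*{avg}_\chi\ \chi_i(y)\sgn\Big(\sum_{i'=1}^k\chi_{i'}(y^{i'})\Big)-\mu_k\one_{\{y=y^i\}}\Big|\le\eta.
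\end{equation}

The chain runs through four phases and is then absorbed. All random choices below are made independently, subject to the stated constraints. The agent's private state changes only at common jumps; such simultaneous common and idiosyncratic marks are admitted in \cite[Sect.~2.2]{BH}.

\begin{enumerate}
\item \emph{Recording.} The common chain makes $D+1$ jumps at rate $16(D+1)$. At the first, the agent draws $\chi$ uniformly from the list. The others show fair signs $X_{r,i,p}$, for $r\le\ell$, $i\le k$, $p\le m$, in lexicographic order. Write $X_{r,i}=(X_{r,i,p})_{p\le m}$. Using a running product and a running sum, the agent computes and keeps the $\ell$ signs
\[
\omega_r=\sgn\sum_{i=1}^k\chi_i(X_{r,i}).
\]
\item \emph{Query.} At rate $1$, the common chain shows an index $Q=(r,i,p)$, uniform among the $D$ indices. At that jump the agent draws a uniform role $\iota\in\{-1,0,1\}$ and a fair sign $\sigma$.
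\item \emph{Waiting.} A common counter $a$ starts from $0$ and increases by one at rate $\Lambda$ until it reaches $a_*$. The phase ends at rate $1$ while $a<a_*$, and at rate $1+9\alpha$ when $a=a_*$. At its end, the counter is frozen, the common chain shows a fair sign $e$, and the agent draws $j$ uniformly among the indices $-J/2<j\le J/2$ with $(-1)^j=\sigma e$.
\item \emph{Guessing.} The common chain shows fair signs $y_1,\dots,y_m$, one at a time, at rate $8m$. The agent keeps $y_p$ and computes $\chi_i(y)$ by a running product.
\end{enumerate}

If the query has not occurred by time $1$, let $B=0$. Otherwise let $B=\iota H+\one_{\{\iota=0\}}H'$, where, in terms of the state at time $1$,
\begin{align*}
H&=\begin{cases}-2-ah&\text{in phase 3},\\
\cos(W_1-x_j)-ah-\one_{\{a=a_*\}}\alpha^{-1}\log(1+9\alpha)&\text{after phase 3},\end{cases}\\
H'&=-\sgn(\rho)\,\omega_r\,\chi_i(y)\,\one_{\{\text{phase 4 is complete},\ y_p=e\}}.
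\end{align*}
Since $W_1=\log S_1+1/2$, this claim has the required form, with $|B|\le26$.

The common state holds the phase, a step counter, the last sign shown, and $Q,a,e$. Its rates do not depend on the private state, so item~2 of Definition~\ref{def:model} holds. The string $X$ can be read from the path of the common chain, but it is not part of the state. The total number of states is at most $\ell^22^\ell$ times a fixed polynomial in $k,m,J,1+\alpha$ and $1/\eta$.

\begin{lemma}\label{lem:hedge}
There is a strategy $Z^\circ$ with $\|\theta^B-Z^\circ\|^2\le C\eta$, where $C$ depends only on $\rho$, such that $Z^\circ_t=\partial_xv^{\sigma X_Q}(t,W_t)$ during phase~3 on $\{\iota=1\}$. Here $v^\pm$ solves \eqref{eq:amp} for a function $\phi$ as in Section~\ref{sec:amp} with $s/4\le\bar\phi\le s$.
\end{lemma}

\begin{proof}
The term $\iota H$ has conditional mean zero given $\F^0_1$. So, by \eqref{eq:code}, $-\rho\bar B$ differs by at most $|\rho|\eta/3$ from
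\[
\Delta^\circ=s\,\one_{\{\text{phase 4 is complete},\ y=X_{r,i},\ e=X_Q\}}.
\]
Let $Z^\circ=Z^{B+\Delta^\circ}$. Lemma~\ref{lem:crude} gives the norm bound.

Let $\varpi(t)$ be the probability that $m$ jumps at rate $8m$ take total time at most $1-t$. Put
\[
\phi(t)=\frac1\alpha\log\big(1+\varpi(t)2^{-m}(e^{\alpha s}-1)\big),\qquad
\bar\phi=\frac1\alpha\log\big(1+2^{-m}(e^{\alpha s}-1)\big)\le s.
\]
Markov's inequality gives $\varpi(3/4)\ge1/2$, so $\phi(3/4)\ge\bar\phi/2$ by concavity. If $m=1$, then $\bar\phi\ge s/2$ by Jensen's inequality. Otherwise $m\le\alpha s$, and $\bar\phi\ge s-\alpha^{-1}m\log2\ge s/4$.

We now solve \eqref{eq:bsde} from the query onwards on $\{\iota=1\}$, where the terminal value is $H+\Delta^\circ$. After phase~3, $H$ is replicable and $\Delta^\circ$ depends only on the chain. So a solution there is
\[
Y_t=\E[H|\F_t]+\alpha^{-1}\log\E[e^{\alpha\Delta^\circ}|\F_t].
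\]
Note that $e=X_Q$ if and only if $(-1)^j=\sigma X_Q$. If phase~3 ends at time $t$, this solution therefore starts from
\[
u_j(t,W_t)+\phi(t)\one_{\{(-1)^j=\sigma X_Q\}}-ah-\one_{\{a=a_*\}}\alpha^{-1}\log(1+9\alpha),
\]
where $j$ is uniform over all $J$ indices, given the past.

During phase~3, put $Y_t=v(t,W_t)-ah$, with $v=v^{\sigma X_Q}$ and $G=G^{\sigma X_Q}$. We sum $\psi$ of the possible jumps of $Y$, weighted by their rates. For $a<a_*$, the counter contributes $\Lambda\psi(-h)=-9$, and the end of the phase contributes $(Ge^{-\alpha v}-1)/\alpha$. For $a=a_*$, the sum is
\[
\frac{1+9\alpha}\alpha\Big(\frac{Ge^{-\alpha v}}{1+9\alpha}-1\Big)=\frac{Ge^{-\alpha v}-1}\alpha-9
\]
as well. By \eqref{eq:amp} and It\^o's formula, $Y$ solves \eqref{eq:bsde} with $Z=\partial_xv$ in phase~3, and its terminal value is correct.

This solution is bounded, and $\psi$ is Lipschitz on bounded sets. The event $\{\iota=1\}$ is known at the time of the query. By uniqueness for Lipschitz JBSDEs, $Z=Z^\circ$ from that time on, on this event.
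\end{proof}

\subsection{Counting regimes}\label{sec:info}

\begin{proposition}\label{prop:lower}
There are an absolute constant $c_2>0$, and $c_3\in(0,1)$ depending only on $\rho$, with the following property. In the above model with $\eta=c_3s^2$, every regime strategy $\theta$ for an extension with $R\le e^{D/4}$ regimes satisfies $\|\theta-\mfe\|\ge c_2Js$.
\end{proposition}

\begin{proof}
Let $E$ be the event that at time $1/8$ the recording is complete and the query has not occurred. It is determined by $M_{1/8}$. The recording has mean duration $1/16$, so $\PP(E)\ge e^{-1/8}/2$. Given $E$, the signs $X_q$ are independent and fair. On $E$, put $\hat X_q=\E[X_q|M_{1/8}]$. Let $\mathcal I$ denote mutual information under $\PP(\cdot|E)$. By Pinsker's inequality and independence,
\[
\frac12\sum_q\E[\hat X_q^2|E]\le\sum_q\mathcal I(X_q;M_{1/8})\le\mathcal I(X;M_{1/8})\le\log R\le\frac D4.
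\]
Hence
\begin{equation}\label{eq:var}
V:=\frac1D\sum_q\E[(X_q-\hat X_q)^2|E]\ge\frac12.
\end{equation}

For $t\in[1/4,1/2]$, let $E_t$ be the part of $E$ on which the chain is in phase~3 at time $t$ and $\iota=1$. Given $E$, the query occurs by time $1/4$ with probability $1-e^{-1/8}$. A Poisson process of rate $\Lambda\le a_*$ makes fewer than $a_*$ jumps in time $1/2$ with probability at least $1/2$. So
\[
\PP(E_t)\ge\PP(E)\,(1-e^{-1/8})\cdot\tfrac13\cdot\tfrac12\cdot e^{-1/2}.
\]
Let $d_t=\frac12\partial_x(v^+-v^-)(t,W_t)$, and define the bounded test process
\[
\zeta_t=\one_{[1/4,1/2]}(t)\,\one_{E_t}\,\sigma\,(X_Q-\hat X_Q)\,d_t.
\]
It has two orthogonality properties.

(a) On $E$, the string $X$ is independent of $W$ and $(M_t)_{t\ge1/8}$ given $M_{1/8}$, by the Markov property of $M$. The quantities $E_t,\sigma,Q,d_t$ are functions of $W$ and $(M_t)_{t\ge1/8}$. So $\zeta$ is orthogonal to every square-integrable process whose values on $[1/4,1/2]$ are such functions.

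(b) The chain $L$ is Markov in the filtration of $M$. So, on $E_t$, the sign $\sigma$ is fair given $M_{1/8}$ and $\F^0_1$. Hence $\zeta$ is orthogonal to every square-integrable $\mathbb F^0$-predictable process.

By (a) and (b), $\langle\zeta,\theta\rangle=0$. By (b) and \eqref{eq:mfe}, $\langle\zeta,\mfe\rangle=\langle\zeta,\theta^B\rangle$. On $E_t$, Lemma~\ref{lem:hedge} gives
\[
Z^\circ_t=\tfrac12\partial_x(v^++v^-)(t,W_t)+\sigma\hat X_Qd_t+\zeta_t,
\]
so $\langle\zeta,Z^\circ\rangle=\|\zeta\|^2$ by (a). The Cauchy-Schwarz inequality now yields
\[
\|\mfe-\theta\|\ge\|\zeta\|-\|\theta^B-Z^\circ\|.
\]

Given $E$, the event $E_t$ and the index $Q$ are independent of $(X,M_{1/8})$, and $Q$ is uniform given $E_t$. All of these are independent of $W$. Therefore
\[
\|\zeta\|^2=V\int_{1/4}^{1/2}\PP(E_t)\,\E[d_t^2]\,\dd t.
\]
For these $t$, the density of $W_t$ is bounded below on $[-\pi,\pi]$. By \eqref{eq:var}, Lemma~\ref{lem:amp} and $\bar\phi\ge s/4$, we get $\|\zeta\|\ge2c_2Js$ for an absolute $c_2>0$. For small $c_3$, Lemma~\ref{lem:hedge} gives $\|\theta^B-Z^\circ\|\le c_2s$. This completes the proof.
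\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper} with $N$ a sufficiently large multiple of $\alpha/\eps^2$.

For the lower bound, note that dividing the claim by $26$ and multiplying the risk aversion by $26$ divides the MFE by $26$. So we use the above model with risk aversion $\alpha'=\alpha/26$ and accuracy $\eps'=26\eps$. Below, $\asymp$ hides constants that depend only on $\rho$.

Let $J$ be the largest even integer with
\[
J\le\min\big\{\max\{2,\sqrt{\alpha'/\alpha_1}\},\ c_2/(4\eps')\big\}.
\]
For small $\eps_0$ we have $J\ge2$, Lemma~\ref{lem:amp} applies, and $J\asymp\min\{\sqrt\alpha,1/\eps\}$. Next, $\mu_1=1$, $\mu_{k+2}/\mu_k=k/(k+1)\ge1/2$, and $\mu_k\asymp k^{-1/2}$. So, for small $\eps_0$, there is an odd $k$ with
\[
\frac{2\eps'}{c_2J}\le s\le\frac{4\eps'}{c_2J}.
\]
Then $s\le J^{-2}$ and $c_2Js>\eps'$. Moreover $k\asymp s^{-2}$ and $m\asymp\max\{1,\alpha s\}$, so
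\[
km\asymp\max\Big\{\frac1{s^2},\frac\alpha s\Big\}\asymp\max\Big\{\frac{J^2}{\eps^2},\frac{\alpha J}\eps\Big\}\asymp\frac\alpha{\eps^2}.
\]
The first term in the maximum has this order when $\alpha\le\eps^{-2}$, and the second when $\alpha\ge\eps^{-2}$.

With $\eta=c_3s^2$ and $\eps_0\le1/2$, the model has at most $8^\ell(\alpha/\eps)^{C'}$ states, where $C'$ depends only on $\rho$. Take $\ell=\lfloor\frac16\log_2n\rfloor$ and $C\ge\max\{2C',6\}$. Then $\ell\ge1$ and the model has size $n$. By Proposition~\ref{prop:lower},
\[
\log R_\rho(n,\alpha,\eps)>\ell km/4\ge c\,\alpha\eps^{-2}\log n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:N}]
By Proposition~\ref{prop:upper}, only the lower bound remains. With $c,\eps_0$ from Theorem~\ref{thm:main}, let $\eps=\min\{\eps_0,\sqrt{c\alpha/(2N)}\}$. If the supremum were at most $\eps$, then $R_\rho(n,\alpha,\eps)\le n^N$ for all $n$. But Theorem~\ref{thm:main} gives $R_\rho(n,\alpha,\eps)\ge n^{2N}$ for large $n$.
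\end{proof}

\section{Hardness for stop-loss contracts}\label{sec:NP}

Theorem~\ref{thm:main} is unconditional, but it concerns one form of approximation. This section shows that, unless $\mathrm P=\mathrm{NP}$, no deterministic method of any form runs in time polynomial in the size of the model and in $\alpha$. We use claims
\begin{equation}\label{eq:stoploss}
B=\one_{\{L_1\in K'\}}(1-S_1)^+,\qquad K'\subseteq K.
\end{equation}
This is the stop-loss payoff of \cite[Sect.~6.2]{BH} with loss event $\{L_1\in K'\}$, and with loss size, deductible and cap equal to one.

\begin{theorem}\label{thm:NP}
For every $\rho\in(0,1)$ there is $\eps_1>0$ such that the following problem is NP-hard. Given a model with rational rates and a claim \eqref{eq:stoploss}, and an integer $\alpha\ge1$, with all integers written in unary, compute $\E\int_0^{1/2}\mfe_t\,\dd t$ within $\eps_1$.
\end{theorem}

\begin{proof}
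For a 3-CNF formula with $m$ variables, let $\mathrm{val}$ be the largest fraction of clauses that one assignment satisfies. By H\aa stad \cite{Has}, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le9/10$.

Fix a small rational $\delta>0$. The common chain leaves its initial state at rate $\delta$, and the agent then draws a uniform clause. Next, the common chain shows $m$ fair truth values at rate $8m$, and the agent tracks whether her clause is satisfied. At the last step she enters $K'$ with probability $1/4$ if it is, and with probability $3/4$ otherwise. The chain is then absorbed. This model has polynomial size.

Write $P_t=\E[(1-S_1)^+|\F_t]=P_0+\int_0^tZ^P\,\dd W$. Then $B-\rho\bar B=\Theta P_1$, where $\Theta$ is a function of the path of $L$ with maximum
\[
\Theta_*=1-\rho(3/4-\mathrm{val}/2)\in(0,1).
\]
Let $\tau$ be the first jump time, capped at $1/2$. For $t<\tau$,
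\[
\PP(\Theta=\Theta_*|\F_t)\ge p:=(1-e^{-\delta/4})2^{-m-3}.
\]
Choose an integer $\alpha=O(m)$ with $\alpha\ge\delta^{-1}\log(1/p)$, and let $Y=Y^{B-\rho\bar B}$. Taking $\theta=\Theta_*Z^P$ in \eqref{eq:value} gives $Y\le\Theta_*P$. Conversely, restrict the expectation in \eqref{eq:value} to $\{\Theta=\Theta_*\}$. Given this event, $W$ is still a Brownian motion, so Jensen's inequality gives $Y_t\ge\Theta_*P_t-\delta$ for $t<\tau$.

Thus $\Theta_*P-Y$ takes values in $[0,\delta]$ on $[0,\tau)$. By \eqref{eq:bsde} and $\psi\ge-1/\alpha$, its drift there is at least $-\delta$. It\^o's formula for its square gives
\[
\E\int_0^\tau|\Theta_*Z^P_t-\theta^B_t|^2\,\dd t\le2\delta^2.
\]
Moreover $\PP(\tau<1/2)\le\delta$, and $\|\theta^B\|$ is bounded by Lemma~\ref{lem:crude}. By the Cauchy-Schwarz inequality and \eqref{eq:mfe},
\[
(1-\rho)\,\E\int_0^{1/2}\mfe_t\,\dd t=\Theta_*\,\E\int_0^{1/2}Z^P_t\,\dd t+O(\sqrt\delta),
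\]
with an absolute implied constant. The expectation on the right is a strictly negative absolute constant, and $\Theta_*$ differs by at least $\rho/20$ between the two cases. Choosing first $\delta$ and then $\eps_1$ small in terms of $\rho$ separates them.
\end{proof}

\appendix
\section{Appendix}

The first lemma is the usual energy estimate, as for reflected equations in \cite{EK}.

\begin{lemma}\label{lem:crude}
For bounded $\xi,\xi'$ and every $\alpha>0$,
\[
\|Z^\xi-Z^{\xi'}\|^2\le5\|\xi-\xi'\|_\infty\big(\|\xi\|_\infty+\|\xi'\|_\infty\big).
\]
In particular $\|Z^\xi\|^2\le5\|\xi\|_\infty^2$.
\end{lemma}

\begin{proof}
Let $\delta=\|\xi-\xi'\|_\infty$. By \eqref{eq:value}, $|Y^\xi-Y^{\xi'}|\le\delta$. The solution for the zero claim vanishes, so also $|Y^\xi|\le\|\xi\|_\infty$. By \eqref{eq:bsde}, $Y^\xi$ is a square-integrable martingale minus the continuous increasing process $A^\xi=g(U^\xi)*\nu$, and $\E A^\xi_1\le2\|\xi\|_\infty$. It\^o's formula for $(Y^\xi-Y^{\xi'})^2$ gives $\|Z^\xi-Z^{\xi'}\|^2\le\delta^2+2\delta\,\E[A_1^\xi+A_1^{\xi'}]$, which implies the claim.
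\end{proof}

\begin{lemma}\label{lem:code}
For odd $k$, $m\ge1$ and $\eta\in(0,1)$, there is a list of $\lceil8km/\eta^2\rceil$ tuples of signed characters that satisfies \eqref{eq:code}.
\end{lemma}

\begin{proof}
Let $\chi_1,\dots,\chi_k$ be independent uniform signed characters. Then the $\chi_{i'}(y^{i'})$ are independent fair signs. If $y\ne y^i$, then $\chi_i(y)$ is a fair sign independent of all of them, so the product in \eqref{eq:code} has mean zero. If $y=y^i$, its mean is the probability that the other $k-1$ signs sum to zero, which is $\mu_k$.

Draw the list independently from this distribution. By Hoeffding's inequality, each instance of \eqref{eq:code} fails with probability at most $2e^{-4km}$. There are $k2^{(k+1)m}$ instances, and $2k2^{(k+1)m}\le2^{3km}<e^{4km}$. So some list satisfies all of them.
\end{proof}

\end{document}
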